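\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\T}{\mathsf T}
\newcommand{\C}{\mathcal C}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Sharp Locality of B-Spline Fits and the Number of Phantom Changepoints in Time-Varying Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Joint Learning (AJL) reads the changepoints of a longitudinal trajectory from the differences of its B-spline coefficients, on the premise that a spline fit responds only locally to a jump. This article determines how far that premise holds. For splines of order $k\ge2$ with arbitrary knots, we prove that the scaled inverse of the $L^2$ Gram matrix decays like $(1-1/k)^{|i-j|}$, and we construct knots that attain this bound up to a factor depending only on $k$. The knot-free theory of Shadrin and of Passenbrunner and Shadrin gave an unspecified rate below one. The proof rests on a Tur\'an-type inequality for determinants of truncated powers. It follows that, for the worst knots, matching the projected coefficients of a single unit jump to accuracy $\delta$ requires $2\log(1/\delta)/\log\{k/(k-1)\}+O_k(1)$ reported changepoints, whatever the estimator. Finally, in an intercept-only Gaussian model with equally spaced visits, equally spaced cubic knots and one jump at a knot, we find the first-order number of changepoints that AJL reports. With $N$ observations, the recommended tuning and a basis of size $N^b$, $0<b<1/2$, it grows like an explicit multiple of $\log N$.
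\end{abstract}

\section{Introduction}\label{sec:intro}
Longitudinal trajectories often combine gradual evolution with abrupt shifts. B-splines are a natural basis for such curves, because each basis function lives on a few knot intervals \citep{deboor2001}. The Adaptive Joint Learning (AJL) framework of \citet{chen2026} builds on this feature. It applies an adaptive fused penalty to the spline coefficients and declares a changepoint wherever two neighboring coefficients differ. Locality is invoked twice: a step function is taken to have piecewise constant coefficients (their Section~2.4), and an outlier is taken to move only a few coefficients (their Remark~1).

Local basis functions, however, do not give a local fit. Least squares inverts the Gram matrix $G$ of the basis, and $G^{-1}$ is not banded. The projection of a step therefore oscillates on both sides of the jump, a Gibbs phenomenon studied for equally spaced knots by \citet{richards1991}. Each oscillation looks like a further changepoint, which we call a \emph{phantom}. Phantoms are present in the population target itself. They thus differ from the spurious changepoints produced by noise and shrinkage, which reweighting is designed to prune \citep{grantham2026}. The question is prompted by the simulations of \citet{chen2026}, where the intercepts have two jumps and the average error of AJL in counting them lies between $7.19$ and $9.57$.

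How quickly the oscillations die out is a classical problem. The band-matrix bounds of \citet{demko1977} give geometric decay after a symmetric scaling, but their sup-norm consequences depend on the mesh. That the spline projector is bounded in sup-norm uniformly over all knots was conjectured by \citet{deboor1973} and proved by \citet{shadrin2001}, with a shorter proof by \citet{golitschek2014}. From this theorem, \citet{passenbrunner2014} deduced the closest earlier result: for splines of order $k$ with knots $(t_i)$,
\begin{equation}\label{eq:PS}
|(G^{-1})_{ij}|\le C_k\,q_k^{\,j-i}/(t_{j+k}-t_i),\qquad i\le j,
\end{equation}
for some unspecified $q_k<1$. For linear splines, diagonal dominance gives decay by a factor $1/2$ per knot, as in the theory of Franklin systems \citep{ciesielski1966}. Geometric meshes were analyzed by \citet{hollig1981} and \citet{feng1981}. To our knowledge, the best rate over all knots has not been identified for any $k\ge3$.

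This paper shows that the rate is $1-1/k$ for every $k\ge2$, so it is $3/4$ for cubic splines. The upper bound does not use Shadrin's theorem. It comes from a determinantal inequality, which we obtain by combining total nonnegativity with an exact trace identity. A graded mesh shows that the bound cannot be improved, and it yields a sharp lower bound on the number of phantoms that any accurate estimator must report in the worst case. We then prove that, in an intercept-only model on quasi-uniform knots, AJL essentially thresholds the coefficient differences of the projection. For equally spaced cubic splines with a jump at a knot, this gives the exact logarithmic growth of its changepoint count.

Section~\ref{sec:method} sets out the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

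\section{Methodology}\label{sec:method}
\subsection{Basis Expansion and the Population Target}
Fix an order $k\ge2$, that is, degree $k-1$, and write
\[
\rho=1-1/k .
\]
A \emph{knot sequence} is any $t_1\le\dots\le t_{M+k}$ with $\eta_j=t_{j+k}-t_j>0$ for all $j$. Its B-splines $\phi_1,\dots,\phi_M$ have supports $[t_j,t_{j+k}]$ and integrals $\eta_j/k$. Their Gram matrix is $G_{ij}=\int\phi_i\phi_j\,dt$. We call the sequence \emph{standard} if its end knots are $0$ and $1$, each repeated $k$ times, and its interior knots are simple. In that case $\sum_j\phi_j=1$ on $[0,1]$.

Consider an intercept with one break, $\alpha(t)=\ind(t>\xi)$, where $0<\xi<1$. As in Theorem~5 of \citet{chen2026}, the target is the projection of the true curve onto the spline space. Let $a^*$ be the coefficient vector of the $L^2[0,1]$ projection of $\alpha$. With $\Delta a_l=a_{l+1}-a_l$, define
\[
\C(\delta)=\{l:|\Delta a_l^*|>\delta\},\qquad
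\mathcal N(\delta)=\min_{\|a-a^*\|_\infty\le\delta}\#\{l:\Delta a_l\ne0\}.
\]
Any estimate within $\delta$ of the target reports at least $\mathcal N(\delta)$ changepoints, and $\mathcal N(\delta)\ge|\C(2\delta)|$.

\subsection{The Adaptive Fused Estimator}
For one outcome and no covariates, with observations $(x_\nu,y_\nu)_{\nu\le N}$, the AJL objective is
\begin{equation}\label{eq:objective}
\frac1{2N}\sum_{\nu=1}^N\Big\{y_\nu-\sum_{j=1}^Ma_j\phi_j(x_\nu)\Big\}^2+\lambda\sum_{l=1}^{M-1}w_l|\Delta a_l| .
\end{equation}
The pilot $\tilde a$ minimizes \eqref{eq:objective} with $w_l=1$. The final estimate $\hat a$ minimizes it with $w_l=(|\Delta\tilde a_l|+\tau_N)^{-\gamma}$. The reported set is $\hat\C=\{l:\Delta\hat a_l\neq0\}$.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Assumptions}
The non-asymptotic results place no restriction on the spacing of the knots. Their constants involve only de Boor's local stability constant $\kappa=\kappa_k\ge1$ \citep[Chapter~5, Lemma~4.1]{devore1993}. It depends only on $k$, and for every knot sequence and every spline $s=\sum_jc_j\phi_j$,
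\begin{equation}\label{eq:stability}
\eta_jc_j^2\le\kappa^2\int_{t_j}^{t_{j+k}}s^2 .
\end{equation}
The following two assumptions are used only in Theorem~\ref{thm:ajl}.

\begin{assumption}[Design and Errors]\label{as:design}
We observe $y_\nu=\alpha(x_\nu)+\epsilon_\nu$ at $x_\nu=(\nu-1/2)/N$, with independent $N(0,\sigma^2)$ errors and fixed $\xi$, $\sigma$ and $k$. The knots are standard, $M\to\infty$, and every knot interval has length between two fixed positive multiples of $1/M$.
\end{assumption}

\begin{assumption}[Tuning]\label{as:tuning}
The exponent $\gamma>1$ is fixed, $\tau_N\asymp N^{-1/2}$, $\sqrt N\lambda\to\infty$ and $\lambda M\to0$.
\end{assumption}

The choice $\lambda\asymp\sqrt{(\log M)/N}$ of \citet[Assumption~6]{chen2026} satisfies Assumption~\ref{as:tuning} whenever $M^2\log M=o(N)$.

\subsection{Non-Asymptotic Analysis}
Our main result gives the worst-case influence of one coefficient on another at every distance, up to a constant factor.

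\begin{theorem}[Sharp Locality]\label{thm:locality}
For every $k\ge2$, every knot sequence and all $i\le j$,
\begin{equation}\label{eq:main}
|(G^{-1})_{ij}|\le\frac{\kappa^4\,(1-1/k)^{j-i}}{\max_{i\le l\le j}\eta_l}.
\end{equation}
Conversely, for every $m\ge1$, the supremum of $\eta_{m+1}|(G^{-1})_{1,m+1}|$ over standard knot sequences is at least $k(1-1/k)^m$.
\end{theorem}

Since $\eta_j\le t_{j+k}-t_i\le(j-i+1)\max_{i\le l\le j}\eta_l$, the bound \eqref{eq:PS} holds for every $q_k>1-1/k$ and fails for every $q_k<1-1/k$.

\begin{corollary}[Influence of a Local Perturbation]\label{cor:local}
Take standard knots, and let $e$ be a bounded function with $\int e\phi_j=0$ for all $j$ outside an index set $\mathcal J$. Then the $i$th coefficient of the projection of $e$ is at most $2\kappa^4\|e\|_\infty\,\rho^{\operatorname{dist}(i,\mathcal J)}$ in absolute value.
\end{corollary}

\begin{remark}[What Locality Can Mean]
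In the $L^2$ setting, Corollary~\ref{cor:local} is the form of the locality premise of AJL that holds for all knots. The example in the Appendix shows that $\rho$ cannot be replaced by a smaller number. Taking $\mathcal J$ to be all indices recovers Shadrin's theorem.
\end{remark}

The key step is the following inequality, which may be of independent interest. We use the convention $x_+^0=\ind(x>0)$.

\begin{theorem}[A Tur\'an Inequality for Truncated Powers]\label{thm:turan}
Let $z_1<\dots<z_m$ and $u_1<\dots<u_m$, and put $F_r=\det[(z_i-u_j)_+^r]_{i,j=1}^m$. Then
\[
F_{r-1}F_{r+1}\le F_r^2\qquad\text{for every integer } r\ge1 .
\]
\end{theorem}

Equality holds when $u_1<z_1<u_2<\dots<u_m<z_m$, since the matrices are then triangular. We next turn to changepoints.

\begin{theorem}[Worst-Case Number of Phantom Changepoints]\label{thm:phantom}
For $k\ge2$ and $0<\delta\le1/2$,
\[
\sup\mathcal N(\delta)=\frac{2\log(1/\delta)}{\log\{k/(k-1)\}}+O_k(1),
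\]
where the supremum is over standard knot sequences and $\xi\in(0,1)$. The same formula holds for $\sup|\C(\delta)|$. Both lower bounds hold with $\xi=1/2$.
\end{theorem}

\begin{remark}[No Penalty Avoids the Bound]
The lower bound concerns the target alone. It applies equally to adaptive, non-convex and $\ell_0$ penalties. On the extremal knots, a method can report fewer changepoints only by moving more than $\delta$ away from $a^*$.
\end{remark}

\subsection{Asymptotic Behavior of the Adaptive Estimator}
The extremal knots are strongly graded. The last result shows that phantoms also persist on ordinary knots, and that AJL reports them.

\begin{theorem}[Changepoints Reported by AJL]\label{thm:ajl}
Under Assumptions~\ref{as:design} and~\ref{as:tuning}, put $\delta=(\lambda M)^{1/(1+\gamma)}$ and $\ell=\log(1/\delta)$.
\begin{enumerate}
\item \textbf{Thresholding.} With probability tending to one,
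$\C(\delta\ell^3)\subseteq\hat\C\subseteq\C(\delta\ell^{-3})$. On this event $|\hat\C|\le\{2+o(1)\}\ell/\log(1/\rho)$.
\item \textbf{Exact count.} Suppose also that $k=4$, the knots are equally spaced, $\xi$ is a knot, and $M/\log N\to\infty$. Then
\[
|\hat\C|/\ell\ \xrightarrow{p}\ 2/\log(1/\omega),
\]
where $-\omega=-0.5352\ldots$ is the root of largest modulus inside the unit disk of
\[
E(z)=1+120z+1191z^2+2416z^3+1191z^4+120z^5+z^6 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Limits of Changepoint Consistency]
In part~2, take $\lambda\asymp\sqrt{(\log M)/N}$ and $M\asymp N^b$ with $0<b<1/2$. One jump is then reported as
\[
\{1+o_p(1)\}\,\frac{(1-2b)\log N}{(1+\gamma)\log(1/\omega)}
\]
changepoints. This does not formally contradict Theorems~3 and~4 of \citet{chen2026}, which assume a Sobolev-smooth intercept and a lower bound on every nonzero coefficient difference. It shows that those theorems cannot be extended to a consistent count of the jumps of a step intercept, the kind used in their simulations. For cubic splines, the constant multiplying $\log(1/\delta)$ is about $3.20$ on equally spaced knots and about $6.95$ on the worst knots.
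\end{remark}

\section{Conclusion}\label{sec:conclusion}
Uniformly over knots, an $L^2$ spline fit of order $k$ damps a disturbance by the factor $1-1/k$ per knot, and no better rate is available. A single jump can therefore force logarithmically many nonzero coefficient differences. In the setting of Theorem~\ref{thm:ajl} they all lie within $O(\ell)$ knots of the jump, which suggests counting clusters of differences.

The rate is proved for the Lebesgue inner product, which corresponds to uniformly distributed visits. The factor $\kappa^4$ is not claimed to be optimal. Theorem~\ref{thm:ajl} treats one outcome without covariates on quasi-uniform knots, and it does not assert that AJL attains the worst-case constant of Theorem~\ref{thm:phantom}. We have not determined the sharp rate for other visit densities.

\appendix
\section{Proof of Theoretical Results}
We first prove Theorem~\ref{thm:turan} and use it to bound a spline fit near a free boundary. Two monotonicity arguments reduce the upper bound of Theorem~\ref{thm:locality} to that case. The lower bounds and the analysis of AJL come last.

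A matrix or kernel is \emph{totally nonnegative} (TN) if all its minors are nonnegative. Put $J=\diag((-1)^i)$. We use the following classical facts \citep{karlin1968,pinkus2010}.
\begin{itemize}
\item[(F1)] The kernel $(z-u)_+^r$ is TN for every integer $r\ge0$. Every B-spline Gram matrix is TN.
\item[(F2)] Products of TN matrices are TN. If $W$ is TN and nonsingular, then $JW^{-1}J$ is TN.
\item[(F3)] A square TN matrix has real nonnegative eigenvalues. Every TN matrix is a limit of matrices whose minors are all positive.
\end{itemize}

\subsection*{Preliminary Result: Odd and Even Blocks of a TN Matrix}
\begin{lemma}\label{lem:blocks}
Let $W$ be a $2m\times2m$ TN matrix, with blocks $W_{oo},W_{oe},W_{eo},W_{ee}$ given by the parities of the row and column indices. If $W_{oo}$ and $W_{ee}$ are nonsingular, then all eigenvalues of $Z=W_{oo}^{-1}W_{oe}W_{ee}^{-1}W_{eo}$ lie in $[0,1]$. In all cases, $\det W_{oe}\det W_{eo}\le\det W_{oo}\det W_{ee}$.
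\end{lemma}
\begin{proof}
By (F3) and continuity, we may assume that all minors of $W$ are positive. Let $Zx=\zeta^2x$ with $x\neq0$ and complex $\zeta\ne0$, and put $y=W_{ee}^{-1}W_{eo}x/\zeta$. Then $W_{oe}y=\zeta W_{oo}x$ and $W_{eo}x=\zeta W_{ee}y$. The vector $v$ with odd part $x$ and even part $y$ therefore satisfies $(W-JWJ)v=\zeta(W+JWJ)v$, that is,
\[
(1-\zeta)\,(JW^{-1}J)\,Wv=(1+\zeta)v .
\]
In particular $\zeta\ne1$. The matrix $(JW^{-1}J)W$ is TN and nonsingular by (F2). Hence $(1+\zeta)/(1-\zeta)$ is real and positive by (F3), so $\zeta\in(-1,1)$. The last claim follows from $\det Z\le1$.
\end{proof}

The last claim is of the type studied by \citet{skandera2004}. Used alone, it would give Theorem~\ref{thm:turan} with an extra factor $(1+1/r)^m$, which would cancel the decay entirely. The eigenvalue statement allows us to remove that factor.

\subsection*{Proof of Theorem~\ref{thm:turan} (Tur\'an Inequality)}
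Write $X_r=[(z_i-u_j)_+^r]$.

\paragraph{1. A real spectrum.}
Choose $z_0<\min(z_1,u_1)$ and $u_{m+1}>\max(z_m,u_m)$. Let $\mu_{2i-1}$ be Lebesgue measure on $(z_{i-1},z_i)$ and $\mu_{2i}$ the unit mass at $z_i$. Let $\mu'_{2j-1}$ be the unit mass at $u_j$ and $\mu'_{2j}$ Lebesgue measure on $(u_j,u_{j+1})$. Each family is carried by disjoint sets in increasing order. By (F1) and multilinearity of determinants, the matrix
\[
W_{pq}=\iint(z-u)_+^{r-1}\,d\mu_p(z)\,d\mu'_q(u)
\]
is TN. Let $D$ have $1$ on the diagonal, $-1$ just below it, and $0$ elsewhere. Direct integration gives
\[
W_{oo}=\frac{DX_r}{r},\qquad W_{ee}=\frac{X_rD}{r},\qquad W_{oe}=\frac{DX_{r+1}D}{r(r+1)},\qquad W_{eo}=X_{r-1}.
\]
If $F_r=0$, the last claim of Lemma~\ref{lem:blocks} gives $F_{r-1}F_{r+1}\le0$, as required. Otherwise
\[
Y=X_r^{-1}X_{r+1}X_r^{-1}X_{r-1}=\frac{r+1}{r}\,Z
\]
has real nonnegative eigenvalues.

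\paragraph{2. An exact trace.}
Let $A=\diag(z_i)$ and $U=\diag(u_j)$. Entrywise, $X_{r+1}=AX_r-X_rU$ and $X_r=AX_{r-1}-X_{r-1}U$. Hence
\[
\tr Y=\tr(X_r^{-1}AX_{r-1})-\tr(UX_r^{-1}X_{r-1})
=\tr\{X_r^{-1}(AX_{r-1}-X_{r-1}U)\}=m .
\]
By the inequality of arithmetic and geometric means, $F_{r-1}F_{r+1}/F_r^2=\det Y\le1$. \qed

\subsection*{Preliminary Result: Decay Toward a Free Boundary}
\begin{lemma}\label{lem:boundary}
Let $z_0<z_1<\dots<z_m$ and $V=\operatorname{span}\{(z_l-x)_+^{k-1}:1\le l\le m\}\subset L^2[z_0,z_m]$. Let $s=1-P_V1$, where $P_V$ is the orthogonal projector onto $V$. Then $|s(z_0)|\le\rho^m$, and
\begin{equation}\label{eq:energy}
\int_{z_0}^{z_l}s^2\le(z_l-z_0)\,\rho^{2(m-l+1)},\qquad1\le l\le m .
\end{equation}
\end{lemma}
\begin{proof}
Translate so that $z_0=0$. Define
\[
H_{r,r'}=\Big[\int_0^\infty(z_i-x)_+^r(z_j-x)_+^{r'}\,dx\Big]_{i,j=1}^m,\qquad f_i=z_i^k/k,\qquad g_i=z_i^{k-1},
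\]
and put $H=H_{k-1,k-1}$. The normal equations give
\[
s(0)=1-g^\T H^{-1}f=\det(H-fg^\T)/\det H .
\]
Integration by parts gives $H-fg^\T=-\rho H_{k,k-2}$. By the integral form of the Cauchy--Binet formula,
\[
s(0)=(-\rho)^m\,\frac{\int F_kF_{k-2}\,du}{\int F_{k-1}^2\,du},
\]
where both integrals are over $0<u_1<\dots<u_m$. The ratio lies in $[0,1]$ by (F1) and Theorem~\ref{thm:turan}. This proves the first claim.

For the second, we use a continuous form of recursive residuals \citep{brown1975}. Put
\[
R(b)=\min_{v\in V}\int_b^{z_m}(1-v)^2,\qquad 0\le b\le z_m,
\]
and let $s_b$ be the minimizing residual on $[b,z_m]$. For $b\in[z_{p-1},z_p)$, only the generators with index at least $p$ matter, and their Gram matrix on $[b,z_m]$ is nonsingular. Thus $R$ is smooth on this interval, with $R'(b)=-s_b(b)^2$. The first claim, applied to $b<z_p<\dots<z_m$, gives $|s_b(b)|\le\rho^{m-p+1}$.

The function $R$ is also left-continuous at $z_p$. Indeed, if $v$ is a minimizer for $R(z_p)$ and $b<z_p$, then $R(z_p)\le R(b)\le R(z_p)+\int_b^{z_p}(1-v)^2$. Finally, $\int_{z_l}^{z_m}s^2\ge R(z_l)$, so
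\[
\int_0^{z_l}s^2\le R(0)-R(z_l)=\int_0^{z_l}s_b(b)^2\,db\le z_l\,\rho^{2(m-l+1)}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:locality} (Sharp Locality)}
The matrix $G$ is continuous in the knots, so for the upper bound we may assume that all knots are simple. Put $B=JG^{-1}J$. By (F1) and (F2), $B$ is TN, and in particular $B_{ij}=|(G^{-1})_{ij}|$. Fix $i<j$. Steps 1--3 show that
\begin{equation}\label{eq:ratio}
B_{ij}/B_{jj}\le\kappa\rho^{\,j-i}.
\end{equation}

\paragraph{1. Restriction to a hyperplane.}
This step is in the spirit of the finite-section arguments of \citet{deboor1982}. The matrix $B$ is the Gram matrix, in the dual norm, of the functionals $\sum_pc_p\phi_p\mapsto(-1)^lc_l$. Restrict these functionals to the hyperplane $\sum_l(-1)^lv_lc_l=0$, where $v\ne0$ has nonnegative entries. Their Gram matrix becomes $B'=B-(Bv)(Bv)^\T/(v^\T Bv)$, and
\[
B'_{ij}B_{jj}-B_{ij}B'_{jj}=\frac{(Bv)_j}{v^\T Bv}\sum_lv_l\,(B_{ij}B_{jl}-B_{il}B_{jj}).
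\]
For $l>j$ the bracket is a minor of $B$, and for $l<j$ it is minus a minor. So, provided $B'_{jj}>0$, the ratio $B_{ij}/B_{jj}$ does not decrease when $v$ is supported on $\{l>j\}$. It does not increase when $v$ is supported on $\{l<j\}$.

\paragraph{2. Reduction to a free boundary.}
Delete $\phi_M,\phi_{M-1},\dots,\phi_{j+1}$ in turn. Each deletion is a restriction of the first kind, so the ratio does not decrease.

Next insert one more copy of the knot $t_i$, and denote the new B-splines by $\bar\phi_l$. By the insertion formula of \citet{boehm1980}, each $\phi_l$ is a nonnegative combination of $\bar\phi_l$ and $\bar\phi_{l+1}$, and $\phi_l=\bar\phi_{l+1}$ for $l\ge i$. The old space is therefore the range of a nonnegative bidiagonal matrix with one more row than columns. Such a matrix is TN. Its maximal minors give an equation $\sum_l(-1)^lv_l\bar c_l=0$ for the old space, with $v\ge0$. Moreover $v_l=0$ for $l\ge i+1$, because these $\bar\phi_l$ belong to the old space. On that space, the new coefficients of $\phi_i$ and $\phi_j$ agree with the old ones. Passing from the new space to the old is thus a restriction of the second kind. Hence insertion does not decrease the ratio attached to the pair $(\phi_i,\phi_j)$.

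Repeat the insertion until $z_0=t_i$ has multiplicity $k$. The B-splines supported to the left of $z_0$ are now orthogonal to the others and can be dropped. Put
\[
m=j-i+k-1\ge k,\qquad z_l=t_{i+l}\quad(1\le l\le m+1).
\]
The remaining B-splines $\psi_1,\dots,\psi_{m+1}$ have supports ending at $z_1,\dots,z_{m+1}$, with $\psi_k=\phi_i$ and $\psi_{m+1}=\phi_j$. The first $m$ of them span the space $V$ of Lemma~\ref{lem:boundary}. By block inversion, the ratio now equals the absolute value of the coefficient of $\psi_k$ in $P_V\psi_{m+1}$.

\paragraph{3. Comparison with the constant function.}
Append simple knots on the right, if needed, so that $\sum_{l\le m+k-1}\psi_l=1$ on $[z_0,z_m]$. On that interval,
\[
s=1-P_V1=\sum_{l=m+1}^{m+k-1}(\psi_l-P_V\psi_l).
\]
By Cramer's rule and (F1), the coefficient of $\psi_k$ in $P_V\psi_l$ is $(-1)^{m-k}$ times a nonnegative number, for every $l>m$. There is no cancellation in the sum, so the ratio is at most $|c_k|$, where $c_k$ is the coefficient of $\psi_k$ in $s$. The support of $\psi_k$ is $[z_0,z_k]$. By \eqref{eq:stability} and \eqref{eq:energy},
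\[
c_k^2\le\frac{\kappa^2}{z_k-z_0}\int_{z_0}^{z_k}s^2\le\kappa^2\rho^{2(m-k+1)}=\kappa^2\rho^{2(j-i)} .
\]
This proves \eqref{eq:ratio}.

\paragraph{4. The upper bound.}
Reflecting the knots in \eqref{eq:ratio} shows that $B_{pl}\le\kappa\rho^{|p-l|}B_{ll}$ for all $p$ and $l$. Also $B_{ll}\le\kappa^2/\eta_l$ by \eqref{eq:stability}. For $i\le l\le j$, total nonnegativity gives $B_{ij}B_{ll}\le B_{il}B_{lj}$. Therefore
\[
B_{ij}\le\kappa^2\rho^{\,j-i}B_{ll}\le\kappa^4\rho^{\,j-i}/\eta_l,
\]
which is \eqref{eq:main}.

\paragraph{5. The extremal knots.}
Fix $m\ge1$ and take the standard sequence with interior knots
\begin{equation}\label{eq:knots}
\varepsilon^m<\dots<\varepsilon^2<\varepsilon<1-\varepsilon<1-\varepsilon^2<\dots<1-\varepsilon^m .
\end{equation}
We let $\varepsilon\downarrow0$. By the derivative formula for B-splines and the representation of \citet{curry1966}, every standard sequence satisfies
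\begin{equation}\label{eq:CS}
\sum_{p\le j}\phi_p(x)=\Pr\Big(\sum_{r=1}^k\theta_r\,t_{j+r}>x\Big),\qquad0<x<1,
\end{equation}
where $(\theta_1,\dots,\theta_k)$ is uniform on the simplex.

For $l\le m$, the support of $\phi_l$ ends at $z_l=t_{l+k}=\varepsilon^{m+1-l}$. Put $x=z_ly$ with $0<y<1$. The right side of \eqref{eq:CS} tends to $0$, $(1-y)^{k-1}$ or $1$ according as $j<l$, $j=l$ or $j>l$. Thus $\phi_l(z_ly)\to(1-y)^{k-1}$, $\phi_{l+1}(z_ly)\to1-(1-y)^{k-1}$, and all other B-splines tend to zero. By dominated convergence,
\[
\frac{G_{ll}}{z_l}\to\frac1{2k-1},\qquad
\frac{G_{l,l+1}}{z_l}\to\frac1k-\frac1{2k-1}=\frac{\rho}{2k-1},\qquad
\frac{G_{lj}}{z_l}\to0\ \text{ otherwise}.
\]
Consequently, any bounded family of vectors $c=c(\varepsilon)$ with $(Gc)_l=0$ for $l\le m$ satisfies
\begin{equation}\label{eq:geometric}
c_l=(-\rho)^{m+1-l}c_{m+1}+o(1),\qquad1\le l\le m .
\end{equation}
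Take $c$ to be $\eta_{m+1}$ times column $m+1$ of $G^{-1}$. It is bounded by \eqref{eq:main}. Also $c_{m+1}\ge\eta_{m+1}/G_{m+1,m+1}\ge k$, since $\int\phi_j^2\le\int\phi_j=\eta_j/k$. Hence $\liminf|c_1|\ge k\rho^m$. \qed

\subsection*{Proof of Corollary~\ref{cor:local} and Theorem~\ref{thm:phantom} (Phantom Changepoints)}
We have $|\int e\phi_j|\le\|e\|_\infty\eta_j/k$ and $\sum_{j:|i-j|\ge d}\rho^{|i-j|}\le2k\rho^d$. The corollary thus follows from \eqref{eq:main}.

\paragraph{1. The upper bound.}
Let $l_0$ be the first index with $t_{l_0}\ge\xi$. The function $\alpha-\sum_{l\ge l_0}\phi_l$ is bounded by one and supported in $[\xi,t_{l_0+k-1}]$. It is orthogonal to $\phi_j$ unless $|j-l_0|\le k$. Since $\rho^{-k}\le4$, Corollary~\ref{cor:local} gives
\begin{equation}\label{eq:envelope}
|a^*_j-\ind(j\ge l_0)|\le8\kappa^4\rho^{|j-l_0|}.
\end{equation}
Replace $a_j^*$ by $\ind(j\ge l_0)$ wherever the right side is at most $\delta$. The resulting vector has at most $2\log(1/\delta)/\log(1/\rho)+O_k(1)$ nonzero differences. This bounds $\mathcal N(\delta)$, and also $|\C(\delta)|\le\mathcal N(\delta/2)$.

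\paragraph{2. The lower bound.}
Take $\xi=1/2$ and the knots \eqref{eq:knots}. The vector $a^*$ is bounded by \eqref{eq:envelope}, and $(Ga^*)_l=\int\alpha\phi_l=0$ for $l\le m$. So \eqref{eq:geometric} applies to $a^*$.

On $(0,1)$, the functions $\phi_{m+1},\dots,\phi_{m+k}$ converge to the Bernstein basis of degree $k-1$, and the other B-splines converge to zero. Passing to the limit in the $k$ central normal equations gives $a^*_{m+1}\to\pi(0)$, where $\pi$ is the $L^2[0,1]$ projection of $\alpha$ onto polynomials of degree less than $k$. In terms of the Legendre polynomials $L_r$,
\[
\pi(0)=\int_{1/2}^1\sum_{r<k}(2r+1)L_r(1-2x)\,dx=\frac{L_k(0)+L_{k-1}(0)}2 .
\]
Here we used $\sum_{r<k}(2r+1)L_r=(L_k+L_{k-1})'$. Exactly one of $L_k(0)$ and $L_{k-1}(0)$ is nonzero, so $\pi(0)\neq0$. Therefore
\[
|\Delta a^*_l|\to|\pi(0)|(1+\rho)\rho^{m-l},\qquad1\le l\le m .
\]
By symmetry about $1/2$, the last $m$ differences have the same magnitudes. Choose the largest $m\ge1$ with $|\pi(0)|(1+\rho)\rho^{m-1}>2\delta$. If there is none, $\log(1/\delta)=O_k(1)$ and the claim is trivial. Otherwise $m=\log(1/\delta)/\log(1/\rho)+O_k(1)$, and $|\C(2\delta)|\ge2m$ for small $\varepsilon$. Both $\mathcal N(\delta)$ and $|\C(\delta)|$ are at least $|\C(2\delta)|$. \qed

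\subsection*{Proof of Theorem~\ref{thm:ajl} (Changepoints Reported by AJL)}
Put $\Lambda=\lambda M=\delta^{1+\gamma}$. Assumption~\ref{as:tuning} gives $\delta\to0$ and $M=o(\sqrt N)$. Let $\Phi=[\phi_j(x_\nu)]$, $\hat G=\Phi^\T\Phi/N$ and $e=\Phi^\T(y-\Phi a^*)/N$. The gradient of the loss in \eqref{eq:objective} is $\hat G(a-a^*)-e$.

\paragraph{1. A basic inequality.}
The midpoint rule has error at most $1/N$ times the total variation of the integrand. By \eqref{eq:CS}, each $\sum_{j\le l}\phi_j$ is monotone with values in $[0,1]$, so each $\phi_j$ has variation at most $2$. Hence the banded matrix $\hat G-G$ has entries $O(1/N)$. The eigenvalues of $G$ are of order $1/M$, by \eqref{eq:stability} and its row sums $\eta_j/k$. The same therefore holds for $\hat G$.

By \eqref{eq:envelope}, $\sum_l|\Delta a_l^*|=O(1)$. Thus $\alpha-\sum_ja_j^*\phi_j$ is bounded, has variation $O(1)$, and is orthogonal to every spline. It follows that all entries and partial sums of $\mathbb Ee$ are $O(1/N)$. The centered part of $e$ has expected squared norm $\sigma^2\tr(\hat G)/N=O(1/N)$. By Abel summation, its partial sums are at most $\max_n|\sum_{\nu\le n}\epsilon_\nu|/N$ in absolute value. Kolmogorov's maximal inequality now gives
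\begin{equation}\label{eq:noise}
M\|e\|_2+M\max_l\Big|\sum_{j\le l}e_j\Big|=O_p(M/\sqrt N)=O_p(\Lambda).
\end{equation}
If $a$ minimizes \eqref{eq:objective} over a set containing $a'$, comparing the two objective values yields
\begin{equation}\label{eq:basic}
\|a-a^*\|_2^2\lesssim\|a'-a^*\|_2^2+\Lambda\sum_lw_l|\Delta a'_l|+M^2\|e\|_2^2 .
\end{equation}
For the pilot, the choice $a'=a^*$ gives $\|\tilde a-a^*\|_2=O_p(\delta^{(1+\gamma)/2})$. Since $\gamma>1$ and $\tau_N=O(\Lambda)$, with probability tending to one
\begin{equation}\label{eq:weights}
\max_l\big||\Delta\tilde a_l|+\tau_N-|\Delta a^*_l|\big|\le\delta\ell^{-3}.
\end{equation}
We work on this event, and $w_l$ now denotes the adaptive weights.

\paragraph{2. A restricted estimator.}
Let $\mathcal W=\C(\delta\ell^{-3})$, and let $a^\circ$ minimize \eqref{eq:objective} subject to $\Delta a_l=0$ for $l\notin\mathcal W$. Let $l_*$ maximize $|\Delta a_l^*|$. Both $l_0$ and $M-l_0$ diverge, so \eqref{eq:envelope} gives $\sum_l\Delta a_l^*\to1$. The same bound then shows that $|\Delta a^*_{l_*}|$ is bounded away from zero, that $|l_*-l_0|=O(1)$, and that $\mathcal W$ lies within $O(\ell)$ of $l_*$.

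Define $a'$ by $a'_1=a_1^*$, $a'_M=a_M^*$ and $\Delta a'_l=\Delta a_l^*\,\ind(|\Delta a_l^*|>\delta)$ for $l\ne l_*$. This vector is feasible. Summing the discarded differences inward from the two ends gives
\[
|a'_j-a_j^*|\lesssim\min(\delta\ell,\rho^{|j-l_*|}),\qquad\text{so}\qquad\|a'-a^*\|_2^2\lesssim\delta^2\ell^3 .
\]
By \eqref{eq:weights}, $\Lambda\sum_lw_l|\Delta a'_l|\lesssim\Lambda\ell\delta^{1-\gamma}=\delta^2\ell$. Hence \eqref{eq:basic} gives
\begin{equation}\label{eq:rate}
\|a^\circ-a^*\|_2=O_p(\delta\ell^{3/2}).
\end{equation}

\paragraph{3. Dual feasibility.}
Put $S_l=M\sum_{j\le l}\{\hat G(a^\circ-a^*)-e\}_j$. The optimality conditions for the unrestricted problem are $S_M=0$ and $S_l\in\Lambda w_l\,\partial|\Delta a^\circ_l|$ for all $l<M$. The restricted minimizer satisfies them except possibly at $l\notin\mathcal W$. In particular $S_{l_*}=O(\Lambda)$. By \eqref{eq:noise}, \eqref{eq:rate} and the Cauchy--Schwarz inequality, $S_l=O_p(\delta\ell^2)$ uniformly over $|l-l_*|\le\lceil C\ell\rceil$, for any fixed $C$.

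Put $l_1=l_*-\lceil C\ell\rceil$. Choose $C$ so large that $\mathcal W$ lies to the right of $l_1+k$ and $\sum_{j\le l_1+k}|a^*_j|\le\delta$. If $l_1\ge1$, then $a_j^\circ=a_1^\circ$ for $j\le l_1+k$. Since $\hat G$ is banded, uniformly over $l\le l_1$,
\[
S_l=a_1^\circ\,M\sum_{j\le l}(\hat G\mathbf 1)_j+O_p(\delta).
\]
The sum is nonnegative and nondecreasing in $l$, so $|S_l|\le|S_{l_1}|+O_p(\delta)$. The indices to the right of the window are handled in the same way, using $S_M=0$ and $a^*_j-1$ in place of $a_j^*$. Thus $\max_l|S_l|=O_p(\delta\ell^2)$.

For $l\notin\mathcal W$, \eqref{eq:weights} gives $\Lambda w_l\ge2^{-\gamma}\delta\ell^{3\gamma}$, which is of larger order. With probability tending to one, $a^\circ$ therefore satisfies all the optimality conditions, and $\hat a=a^\circ$ by strict convexity. This proves $\hat\C\subseteq\C(\delta\ell^{-3})$. The inclusion $\C(\delta\ell^3)\subseteq\hat\C$ follows from \eqref{eq:rate}, and the bound on $|\hat\C|$ from Theorem~\ref{thm:phantom}.

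\paragraph{4. Equally spaced cubic splines.}
Let $h$ be the knot spacing, and first extend the equally spaced knots to the whole line. The Gram matrix is then a convolution with symbol $hz^{-3}E(z)/5040$. Because $\xi$ is a knot, the nonzero differences of the sequence $\int\alpha\phi_j$ are $h(1,11,11,1)/24$.

With $v=z+1/z$, we have $z^{-3}E(z)=v^3+120v^2+1188v+2176$. This cubic has one root in each of $(-3,-2)$, $(-9,-8)$ and $(-110,-109)$. So $E$ has six simple negative roots, none on the unit circle, and the roots adjacent to the circle are $-\omega$ and $-1/\omega$. The normal equations thus have a unique bounded solution $a^\infty$, which tends to $0$ on the left and to $1$ on the right. Up to a shift, its differences are the Laurent coefficients on $|z|=1$ of
\[
210\,(1+z)(1+10z+z^2)/E(z).
\]
The numerator vanishes only where $v=-2$ or $v=-10$, so no pole cancels. Partial fractions give $|\Delta a_l^\infty|\asymp\omega^{|l-l_0|}$ once $|l-l_0|$ exceeds an absolute constant.

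Now restrict the spline with coefficients $a^\infty$ to $[0,1]$. Its residual from $\alpha$ is orthogonal to all the standard B-splines except the first three and the last three. On their supports the residual is $O(\omega^{cM})$ for some $c=c(\xi)>0$. By Theorem~\ref{thm:locality}, the coefficients of the restricted spline differ from $a^*$ by $O(\omega^{cM})$. They coincide with $a^\infty$ except at those six indices, where by \eqref{eq:stability} they are within $O(\omega^{cM})$ of $0$ or $1$.

Since $\ell=O(\log N)=o(M)$, these errors are $o(\delta\ell^{-3})$. Therefore
\[
|\C(\delta\ell^{\pm3})|=\frac{2\ell}{\log(1/\omega)}+O(\log\ell),
\]
and part~2 follows from part~1. \qed

\end{document}
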